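# A Leave-One-Out Proof of the Recourse Invalidation Bound Under Model Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A recourse that works for today's classifier may fail after retraining. The main theorem of *Robust Algorithmic Recourse Design Under Model Shifts* bounds the probability of failure by a conformal level $\alpha_1$ plus an error term $\hat\Delta_F$. This note makes two contributions: 1) We prove the bound, with the same level and error term, by a short leave-one-out computation that needs no conformal theory and gives a sharper inequality. 2) We determine how the bound must be read. The level $\alpha_1$ is random, and the bound holds on average over the calibration sample. It is false when read sample by sample. Its ratio-form refinement is false even on average, and we prove a corrected version.

## 1 Introduction

A person rejected by an automated decision system is often told what to change in order to be accepted (Wachter et al., 2017). A loan applicant, for example, may be advised to pay down a debt. If the bank retrains its model in the meantime, the applicant may follow the advice and be rejected again. The probability of this event is called the recourse invalidation rate, $r_{\mathrm{ivd}}$.

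The paper *Robust Algorithmic Recourse Design Under Model Shifts* (henceforth RARD) bounds this rate using calibration data scored by the current model. Its main result, Theorem 9, is the inequality $r_{\mathrm{ivd}}\le\alpha_1+\hat\Delta_F$, and its Theorem 10 is a refinement in ratio form. The proof passes through a conditional-probability lemma and a coverage theorem for weighted conformal quantiles.

This route has two drawbacks: 1) most of the work goes into controlling a random quantile, although invalidation is decided at a fixed threshold; and 2) the coverage theorem concerns a level chosen in advance, but is applied to a level computed from the data.

To remove the first, we work directly at the fixed threshold. The invalidation rate is then the mean of a function of one calibration score. The bound follows by deleting that score from a denominator and using independence.

The second affects the statement itself. As printed, Theorem 9 compares a constant with a random variable, and it can fail with probability close to $1/2$. We therefore do not prove it sample by sample. We prove it marginally over the calibration sample, which is the sense in which its underlying coverage theorem holds. We also prove a corrected form of Theorem 10. Counterexamples show why the changes to both statements are needed.

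## 2 Background and Related Work

This section credits the closest results and ideas. None of them is assumed in our proofs.

**Robust conformal inference:** Tibshirani et al. (2019) introduced weighted conformal prediction for a known likelihood ratio. Jin et al. (2023, Theorem 2.2) allow estimated lower and upper bounds on the ratio. The function $\hat F$ and the form of $\hat\Delta_F$ below appear in their work, and RARD's Proposition 7 is essentially their theorem in the case where the upper bound is correct.

**Data-dependent levels:** Controlling the expected ratio of an error indicator to a reported level is known as post-hoc validity (Koning, 2023). Gauthier et al. (2025) use it in conformal prediction. For a known likelihood ratio, Lee & Ren (2024) construct weighted conformal e-values, and Meghrazi & Li (2026) give a short proof of post-hoc validity. Our inequality (2) is of this type. With exact weights it is essentially their guarantee for a zero-one score.

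**Leave-one-out bounds:** The estimate $rm\le1$ in our proof is a weighted form of the inverse binomial inequality used in adaptive multiple testing (Benjamini et al., 2006; Ramdas et al., 2019). Our contribution is to show that this elementary estimate, together with Jensen's inequality, gives the entire recourse bound, including the error term.

## 3 Problem Formulation

We follow RARD's notation and condition on the training fold. The current classifier is $f(x)=\mathbf 1\{h(x)\ge\eta\}$, where $h:\mathcal X\to[0,1]$ and $\eta>1/2$. Its nonconformity score is given by $s(x,0)=h(x)$ and $s(x,1)=1-h(x)$. A random future scoring function $h'$ defines $f'$ and $s'$ in the same way.

**Assumption 1.** For every $x$, we have $|h'(x)-h(x)|\le\tau$.

**Definition 2.** Fix a recourse $x^{\mathrm{CF}}$ with $h(x^{\mathrm{CF}})\ge\eta$. Its invalidation rate and future score are
$$r_{\mathrm{ivd}}=\mathbb P\big(f'(x^{\mathrm{CF}})=0\big),\qquad S^{\mathrm{CF}}=s'\big(x^{\mathrm{CF}},f'(x^{\mathrm{CF}})\big).$$

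Let $0<\hat L\le\hat U<\infty$ be any fixed measurable functions on $[0,1]$, and set
$$L^{\mathrm{CF}}=\min_{y\in\{0,1\}}\hat L(s(x^{\mathrm{CF}},y)),\qquad U^{\mathrm{CF}}=\max_{y\in\{0,1\}}\hat U(s(x^{\mathrm{CF}},y)).$$
RARD constructs such functions on the support of the empirical mass function $\hat p$ of the training scores. It takes $\hat L(s)=\epsilon/\hat p(s)$ and $\hat U(s)=\sum_{|t-s|\le\tau}\hat p(t)/\hat p(s)$. Its default choice $\epsilon=\min\hat p$ gives $\hat L\le1\le\hat U$.

**Assumption 3.** (i) The calibration scores $S_1,\dots,S_n$ are i.i.d. with law $P$, and the law $P'$ of $S^{\mathrm{CF}}$ has density $v$ with respect to $P$. (ii) We have $v\le\hat U$ and $v\le U^{\mathrm{CF}}$, $P$-almost surely.

*Remark.* RARD does not list these conditions in Theorem 9, but its proof uses them. Part (i) enters in its equation (11). The two bounds in (ii) enter in step (b) of its equation (16) and in the next inequality. Neither part follows from Assumption 1, and the theorem fails without either one (Section 5.2). We do not assume $\hat L\le v$.

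Write $L_i=\hat L(S_i)$ and $U_i=\hat U(S_i)$, and order the sample so that $S_{[1]}\le\dots\le S_{[n]}$. Put
$$\hat F(k)=\frac{\sum_{i\le k}L_{[i]}}{\sum_{i\le k}L_{[i]}+\sum_{i>k}U_{[i]}+U^{\mathrm{CF}}},\qquad \hat E(k)=\frac{\sum_{i\le k}U_{[i]}}{\sum_{i\le k}U_{[i]}+\sum_{i>k}L_{[i]}+L^{\mathrm{CF}}}.$$

**Definition 4.** Let $\alpha_1=1-\hat F(k_1^*)$ and $\alpha_2=1-\hat E(k_2^*)$, where
$$k_1^*=\max\{k:S_{[k]}\le1-\eta\},\qquad k_2^*=\min\{k:S_{[k]}\ge1-\eta+\tau\}.$$
If the relevant index does not exist, use the uninformative value $\alpha_1=1$ or $\alpha_2=0$. For $S\sim P$ and $p,q\in[1,\infty]$ with $1/p+1/q=1$, put $d=\max\{0,\hat L(S)-v(S)\}$ and
$$\hat\Delta_F=\|1/\hat L(S)\|_q\,\|d\|_p,\qquad \hat\Delta_E=\|1/\hat U(S)\|_q\Big(\|d\|_p+\tfrac1n\|v(S)^{1/p}d\|_p\Big).$$

The levels $\alpha_1,\alpha_2$ are random, while $r_{\mathrm{ivd}},\hat\Delta_F,\hat\Delta_E$ are constants. The definition of $\alpha_1$ can be written without order statistics:
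$$\frac1{\alpha_1}=1+\frac{\sum_{i:\,S_i\le1-\eta}L_i}{U^{\mathrm{CF}}+\sum_{j:\,S_j>1-\eta}U_j}.\tag{1}$$

## 4 Invalidation Bounds for a Fixed Recourse

In this section we state the two bounds. Their proofs are in Appendix A. The first covers both cases of RARD's Theorem 9.

**Theorem 5.** *Let Assumptions 1 and 3 hold, and suppose that $\tau<2\eta-1$ or $h(x^{\mathrm{CF}})>1-\eta+\tau$. Then*
$$(1-\hat\Delta_F)\;r_{\mathrm{ivd}}\;\mathbb E[1/\alpha_1]\le1.\tag{2}$$
*In particular,*
$$r_{\mathrm{ivd}}\le\mathbb E[\alpha_1]+\hat\Delta_F,\tag{3}$$
*and, for every fixed $\alpha\in(0,1]$,*
$$r_{\mathrm{ivd}}\;\mathbb P(\alpha_1\le\alpha)\le\alpha+\hat\Delta_F.\tag{4}$$

*Remark.* Inequalities (3) and (4) are the two marginal readings of Theorem 9. The first averages the reported level. The second is what RARD's Proposition 7 yields when the level is fixed in advance. If $S^{\mathrm{CF}}$ is independent of the calibration sample, as it is there, the left side of (4) is the probability that the recourse is certified at level $\alpha$ and then invalidated.

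Inequality (2) also gives a guarantee for the observed level. By Markov's inequality, $r_{\mathrm{ivd}}\le\alpha_1/\beta+\hat\Delta_F$ with probability at least $1-\beta$, for any $\beta\in(0,1)$.

We turn next to the ratio form.

**Theorem 6.** *Assume the hypotheses of Theorem 5, and let $\hat\Delta_F<1$.*

*1. With no further condition,*
$$r_{\mathrm{ivd}}\le1-\frac{1-\mathbb E[\alpha_1]-\hat\Delta_F}{1-\hat\Delta_F}.\tag{5}$$

*2. Suppose also that $\hat L\le1\le\hat U$ and that $S^{\mathrm{CF}}<1-\eta+\tau$ almost surely. The latter is automatic when $\tau\ge2\eta-1$. Then*
$$r_{\mathrm{ivd}}\le1-\frac{1-\mathbb E[\alpha_1]-\hat\Delta_F}{1-\mathbb E[\alpha_2]+\hat\Delta_E}.\tag{6}$$

*Remark.* Inequality (6) is RARD's Theorem 10 with the levels averaged. It is trivial if $\hat\Delta_F\ge1$. The condition on the weights holds for RARD's default $\epsilon$. For scores with a density, the condition on $S^{\mathrm{CF}}$ is implicit in RARD's Appendix D.5, which equates $\mathbb P(S^{\mathrm{CF}}\le1-\eta+\tau)$ with $\mathbb P(h'(x^{\mathrm{CF}})\ge\eta-\tau)=1$. Neither condition can be deleted (Sections 5.1 and 5.3).

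RARD's proof of Theorem 9 invokes weighted exchangeability, conditions on an unordered sample, and sums over permutations. It then expands a difference of two random fractions and bounds the remainder by the Hölder and Minkowski inequalities. Our proof of Theorem 5 replaces these steps by one use of independence and a one-line estimate of $\hat\Delta_F$. We keep only RARD's observation that the future score determines the future label.

The argument of Meghrazi & Li (2026) is also short, but it adjoins a test point, changes its law, and uses the symmetry of the enlarged sample. It also assumes exact weights, so the passage to $\hat L$, $\hat U$ and $\hat\Delta_F$ would remain to be done. Our computation involves only the $n$ calibration scores and handles inexact weights directly.

## 5 Examples

Each example has $r_{\mathrm{ivd}}=1/2$ unless stated otherwise, and has laws $P,P'$ that can be coupled within distance $\tau$. To realize it, take the feature vectors to be the coupled pairs $(z,z')$, with label $0$, $h=z$ and $h'=z'$. Let $x^{\mathrm{CF}}$ be one further point. Then Assumption 1 holds, and $P'$ is also the law of $s'(X,Y)$, as RARD requires.

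### 5.1 The printed bounds fail, and (2) is sharp

Take $\eta=0.8$, $\tau=0.1$ and $h(x^{\mathrm{CF}})=0.8$. Let $h'(x^{\mathrm{CF}})$ be uniform on $\{0.8,0.7\}$, so that $P'$ is uniform on $\{0.2,0.7\}$. Take $P=P'$ and $\hat L=\hat U=1$. These are the values that RARD's construction gives on the support for a balanced training fold. All hypotheses of Theorem 5 hold, and $\hat\Delta_F=\hat\Delta_E=0$.

Let $K\sim\mathrm{Bin}(n,1/2)$ count the scores equal to $0.2$. Then
$$1-\alpha_1=\frac K{n+1},\qquad 1-\alpha_2=\frac{K+1}{n+1}.$$

- The inequality $r_{\mathrm{ivd}}\le\alpha_1+\hat\Delta_F$ fails when $K>(n+1)/2$. This event has probability tending to $1/2$.
- The bound in RARD's Theorem 10 equals $1/(K+1)$, and its averaged form (6) equals $2/(n+2)$. Both tend to $0$, although $r_{\mathrm{ivd}}=1/2$.
- The left side of (2) equals $\frac12\mathbb E\frac{n+1}{n-K+1}=1-2^{-n-1}$. Hence the constant in (2) is optimal.

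### 5.2 Assumption 3 is needed

For part (i), modify the previous example by setting $h'(x^{\mathrm{CF}})=0.7$ always, and continue to define $v$ from the law of $s'(X,Y)$. The right side of (3) is unchanged and is less than $1$, but now $r_{\mathrm{ivd}}=1$.

For part (ii), take $\eta=0.6$, $\tau=0.15$ and $h(x^{\mathrm{CF}})=0.6$, with $h'(x^{\mathrm{CF}})$ uniform on $\{0.6,0.5\}$. On the scores $(0.4,0.5)$ we have $P'=(1/2,1/2)$. Let $P=(0.99,0.01)$, so that $v=(50/99,50)$. From the training scores $0.4,0.4,0.5$, RARD's default construction gives $\hat L=(1/2,1)$ and $\hat U=(3/2,3)$. Thus $\hat\Delta_F=0$. For any fixed $U^{\mathrm{CF}}$, the law of large numbers gives $\mathbb E[\alpha_1]\to0.03/0.525=2/35$, so (3) fails for large $n$.

### 5.3 The ratio bound needs a condition on the weights

Take $\eta=0.6$, $\tau=0.2$ and $h(x^{\mathrm{CF}})=0.7$, with $h'(x^{\mathrm{CF}})$ uniform on $\{0.6,0.5\}$. For large $n$, let $P$ put mass $1/n$ at $0.5$, mass $n^{-1/2}$ at $0.6$, and the rest at $0.4$. Let $\hat L=\hat U$ equal $v$ at $0.4$ and $0.5$, equal $1/2$ at $0.6$, and equal $n/2$ elsewhere. With $p=1$ we have $\hat\Delta_F=\hat\Delta_E=n^{-1/2}$. Every hypothesis for (6) holds except $\hat L\le1\le\hat U$.

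Measure weights in units of $n/2$, so that $L^{\mathrm{CF}}=U^{\mathrm{CF}}=1$. The total calibration weights at $0.4$, $0.5$ and $0.6$ converge in distribution to $1$, $M$ and $0$, where $M\sim\mathrm{Poisson}(1)$. The index $k_2^*$ exists with probability tending to $1$. Hence both $1-\mathbb E[\alpha_1]$ and $\mathbb E[\alpha_2]$ tend to $\mathbb E[1/(M+2)]=1/e$. The right side of (6) tends to $1-1/(e-1)<1/2$.

## 6 Conclusion

We have derived the recourse invalidation bound from one leave-one-out computation, for every sample size, every pair of weight functions satisfying Assumption 3, and all conjugate exponents. The guarantee is marginal over the calibration sample, because the sample-by-sample statement is false. The refinement (5) needs no further hypothesis, whereas RARD's ratio form does. We have not determined whether (6), under its condition on $S^{\mathrm{CF}}$, holds for RARD's particular weights when $\epsilon$ exceeds its default value.

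## References

Y. Benjamini, A. M. Krieger, and D. Yekutieli. Adaptive linear step-up procedures that control the false discovery rate. *Biometrika*, 93(3), 2006.

E. Gauthier, F. Bach, and M. I. Jordan. Backward conformal prediction. arXiv:2505.13732, 2025.

Y. Jin, Z. Ren, and E. J. Candès. Sensitivity analysis of individual treatment effects: A robust conformal inference approach. *PNAS*, 120(6), 2023. Theorem numbering follows arXiv:2111.12161.

N. W. Koning. Post-hoc $\alpha$ hypothesis testing and the post-hoc $p$-value. arXiv:2312.08040, 2023.

J. Lee and Z. Ren. Boosting e-BH via conditional calibration. arXiv:2404.17562, 2024.

A. Meghrazi and Y. Li. Backward conformal prediction under covariate shift. arXiv:2610.16048, 2026.

A. Ramdas, R. F. Barber, M. J. Wainwright, and M. I. Jordan. A unified treatment of multiple testing with prior knowledge using the p-filter. *Annals of Statistics*, 47(5), 2019.

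RARD. *Robust Algorithmic Recourse Design Under Model Shifts.* Manuscript, authors not listed.

R. J. Tibshirani, R. F. Barber, E. J. Candès, and A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.

S. Wachter, B. Mittelstadt, and C. Russell. Counterfactual explanations without opening the black box: Automated decisions and the GDPR. arXiv:1711.00399, 2017.

## A Proofs

Throughout, $r=r_{\mathrm{ivd}}$.

### A.1 Proof of Theorem 5

All three claims are trivial if $\hat\Delta_F\ge1$, so assume $\hat\Delta_F<1$. Then $\delta=\mathbb E[d]$ is finite.

**The rate is a mean.** In either case of the theorem, $h'(x^{\mathrm{CF}})\ge h(x^{\mathrm{CF}})-\tau>1-\eta$. An invalidated recourse therefore has $S^{\mathrm{CF}}=h'(x^{\mathrm{CF}})>1-\eta$, while a valid one has $S^{\mathrm{CF}}=1-h'(x^{\mathrm{CF}})\le1-\eta$. Put
$$a_i=L_i\,\mathbf 1\{S_i\le1-\eta\},\qquad b_i=v(S_i)\,\mathbf 1\{S_i>1-\eta\}.$$
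Assumption 3(i) gives $\mathbb E[b_i]=r$. Since $\hat L(S)\le v(S)+d$, it also gives $\ell:=\mathbb E[a_i]\le1-r+\delta$.

**Leave one out.** Let $D_i=U^{\mathrm{CF}}+\sum_{j\ne i}b_j$. By Assumption 3(ii), almost surely
$$\sum_j b_j\;\le\;D_i\;\le\;U^{\mathrm{CF}}+\sum_{j:\,S_j>1-\eta}U_j .$$
Together with (1), these two bounds give
$$\sum_i\frac{b_i}{D_i}\le1,\qquad \frac1{\alpha_1}\le1+\sum_i\frac{a_i}{D_i}.$$
Now $D_i$ is independent of $(a_i,b_i)$. Taking expectations and writing $m=\sum_i\mathbb E[1/D_i]$, we get $rm\le1$ and $\mathbb E[1/\alpha_1]\le1+\ell m$. Hence
$$r\,\mathbb E[1/\alpha_1]\le r+\ell\le1+\delta.\tag{7}$$

**The error term.** By Jensen's inequality and $\mathbb E[\hat L(S)]\le1+\delta$,
$$\hat\Delta_F\;\ge\;\mathbb E[1/\hat L(S)]\,\delta\;\ge\;\frac{\delta}{\mathbb E[\hat L(S)]}\;\ge\;\frac\delta{1+\delta}.$$
Thus $(1-\hat\Delta_F)(1+\delta)\le1$, and (7) gives (2).

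Finally, substitute $\mathbb E[1/\alpha_1]\ge1/\mathbb E[\alpha_1]$ and $\mathbb E[1/\alpha_1]\ge\mathbb P(\alpha_1\le\alpha)/\alpha$ into (2). We obtain
$$(1-\hat\Delta_F)\,r\le\mathbb E[\alpha_1],\qquad(1-\hat\Delta_F)\,r\,\mathbb P(\alpha_1\le\alpha)\le\alpha.\tag{8}$$
Since probabilities are at most $1$, these imply (3) and (4). ∎

### A.2 Proof of Theorem 6

The first inequality in (8) rearranges to
$$1-\mathbb E[\alpha_1]-\hat\Delta_F\le(1-r)(1-\hat\Delta_F),\tag{9}$$
which is (5).

For part 2, note that $S^{\mathrm{CF}}$ equals either $h'(x^{\mathrm{CF}})<\eta$ or $1-h'(x^{\mathrm{CF}})\le1-\eta<\eta$. The condition on $S^{\mathrm{CF}}$ is therefore automatic when $\tau\ge2\eta-1$.

Let $N$ count the calibration scores that are at least $1-\eta+\tau$. If $N\ge1$, then $k_2^*=n+1-N$. Since $\hat L\le1\le\hat U$, the numerator of $\hat E(k_2^*)$ is at least $n+1-N$, and the other terms in its denominator sum to at most $N$. Hence $\alpha_2\le N/(n+1)$, which also holds when $N=0$.

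The condition on $S^{\mathrm{CF}}$ implies that, almost surely on $\{S\ge1-\eta+\tau\}$, we have $v(S)=0$ and so $d=\hat L(S)$. By Hölder's inequality,
$$\mathbb E[\alpha_2]\le\mathbb P(S\ge1-\eta+\tau)\le\mathbb E[d/\hat L(S)]\le\hat\Delta_F.$$
We may therefore replace the factor $1-\hat\Delta_F$ on the right of (9) by $1-\mathbb E[\alpha_2]+\hat\Delta_E$, which is at least as large and is positive. Dividing by it gives (6). ∎
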